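# On the Holes Left by Mixtures in Neurosymbolic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of independent distributions are a standard way to relax the independence assumption in neurosymbolic learning. Van Krieken et al. (2024) proved that two components make the minima of the semantic loss connected, whatever the constraint. We determine how far this guarantee extends to holes of higher dimension. We prove that $2^d+1$ components remove all holes up to dimension $d$, and that this is optimal up to a constant factor. More precisely, for every $k\ge 2^{11}$, the lowest dimension in which the minima of a $k$-component mixture can have a hole lies between $\lceil\log_2k\rceil$ and $\lfloor\log_2k\rfloor+18$. In the space of mixture parameters, $d+2$ components suffice. The exponential gap is caused by distributions that can be written as a mixture in several ways.

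## 1 Introduction

*Neurosymbolic learning* trains a perception model to respect a logical constraint, often by minimising the *semantic loss* (Xu et al., 2018; Manhaeve et al., 2018). Van Krieken et al. (2024) showed that if the model treats its symbols as independent, the minima of this loss can be disconnected and can have holes. They also showed that mixing two independent distributions always reconnects the minima. However, connecting the minima can open a new hole.

**Example 1.1.** A traffic light shows exactly one of red, amber and green. The distributions that respect this constraint form a triangle. An independent model represents only its three corners. Two components represent its three sides, which form a loop that cannot be contracted. Three components fill the triangle.

With $k+1$ lights, $k$ components represent the boundary of a $k$-simplex, whose first hole has dimension $k-1$. This suggests that each new component pushes the first hole up by one dimension.

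Does that hold for every constraint? It does for the *parameters* of the mixture. For the *distributions* that the mixture represents, which are the object that van Krieken et al. study, we show that it fails by an exponential margin. In the worst case, the first hole has dimension $\log_2k+O(1)$.

Our main contribution is an explicit constraint with such a hole. We also prove that no constraint has a hole of dimension below $\log_2 k$. To our knowledge, the best earlier bounds on this dimension were $1$ from below and $k-1$ from above.

## 2 Background and Notation

**Constraints and mixtures.** We follow the notation of van Krieken et al. (2024). A *constraint* $\varphi$ is a boolean function on *worlds* $w\in\{0,1\}^n$ with a non-empty set $\mathcal W_\varphi=\varphi^{-1}(1)$ of *possible worlds*. The semantic loss of a distribution $p$ is $-\log p(\mathcal W_\varphi)$. It vanishes exactly on the simplex $\Delta_\varphi$ of distributions supported in $\mathcal W_\varphi$. We write $\delta_w$ for a point mass.

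An *independent distribution* has the form $p_\mu(w)=\prod_i\mu_i^{w_i}(1-\mu_i)^{1-w_i}$ with $\mu\in[0,1]^n$. A *subcube* is a set of worlds obtained by fixing some variables. A distribution is independent if and only if its support is a subcube on which its logarithm is affine. Let $C_\varphi=\{\mu:p_\mu\in\Delta_\varphi\}$. The minima of the semantic loss over mixtures with $k$ components are

$$\mathcal P_{k,\varphi}=\Big\{\sum_{i=1}^k\alpha_ip_{\mu_i}\;:\;\alpha_i\ge0,\ \sum_i\alpha_i=1,\ \mu_i\in[0,1]^n\Big\}\cap\Delta_\varphi .$$

This set is compact and semialgebraic, and $\mathcal P_{1,\varphi}$ is homeomorphic to $C_\varphi$. Every component with positive weight is supported on a subcube inside $\mathcal W_\varphi$.

For $k\ge2$, fix a possible world $w_0$ and define

$$\Gamma_{k,\varphi}=\{(1-t)p+t\delta_{w_0}:p\in\mathcal P_{k-1,\varphi},\ t\in[0,1]\}.$$

This compact semialgebraic set is star-shaped, hence contractible, and $\mathcal P_{k-1,\varphi}\subseteq\Gamma_{k,\varphi}\subseteq\mathcal P_{k,\varphi}$.

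**Holes.** A space $X$ has a *hole of dimension $d$* if some continuous map from the sphere $S^d$ to $X$ is not homotopic to a constant. It is *$d$-connected* if it has no hole of dimension at most $d$. We study

$$h(k)=\min\{d:\ \mathcal P_{k,\varphi}\text{ has a hole of dimension }d\text{ for some constraint }\varphi\},$$

where the number of variables is arbitrary.

A space $Y$ is a *homotopy retract* of $X$ if there are maps $Y\to X\to Y$ whose composition is homotopic to the identity. If $S^d$ is a homotopy retract of $X$ and $d\geq1$, then $X$ has a hole of dimension $d$, and $H_d(X;\mathbb Z)$ has a direct summand $\mathbb Z$. We write $X*Y$ for the join and $\Sigma^sY=S^{s-1}*Y$ for the $s$-fold suspension.

**Standard facts.** We use three results from topology.

- **(T1)** A compact semialgebraic set has a triangulation in which finitely many given closed semialgebraic subsets are subcomplexes (Bochnak et al., 1998, Theorem 9.2.1). Each such subset is therefore a deformation retract of an open neighbourhood, and collapsing a contractible one is a homotopy equivalence (Hatcher, 2002, Propositions A.5 and 0.17).
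- **(T2)** A join of $k$ non-empty polyhedra is $(k-2)$-connected (Milnor, 1956).
- **(T3)** A map is a weak homotopy equivalence if it is one over every finite intersection of members of an open cover of its target (Hatcher, 2002, Corollary 4K.2).

## 3 The issues with mixing independent distributions

### 3.1 Components fill holes at a logarithmic rate

In our notation, the connectedness result of van Krieken et al. (2024) says that $h(k)\ge1$ for $k\ge2$. The traffic light with $k+1$ colours gives $h(k)\le k-1$. We close this gap up to an additive constant.

**Theorem 3.1 (First hole, informal).** *We have $h(k)=\log_2k+O(1)$. Ruling out holes up to dimension $d$ for all constraints therefore takes $\Theta(2^d)$ components.*

The precise statement is Theorem 4.7. Just above this threshold, the homology of any finite complex can appear in the minima, shifted upwards in dimension (Corollary 4.8).

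### 3.2 The holes are invisible in parameter space

**Theorem 3.2 (Parameters, informal).** *Ruling out holes up to dimension $d$ in the set of optimal mixture parameters, for all constraints, takes exactly $d+2$ components.*

The set $\mathcal P_{k,\varphi}$ is obtained from the optimal parameters by gluing together those that define the same distribution. We will design a constraint whose possible worlds can be covered by $k$ subcubes in exactly four ways. Each cover gives a family of distributions of dimension larger than $k$. The four families have a common part of dimension only $\log_2k+O(1)$, and gluing along this part creates the hole.

## 4 Characterising the holes in the minima

Section 4.1 gives the guarantee for all constraints, and Section 4.2 treats parameter space. Section 4.3 constructs the hole, and Section 4.4 extends the construction to every large $k$. We sketch the proofs here and give them in full in the appendices.

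### 4.1 When are holes guaranteed to be filled?

A *tilt* of $p$ is a distribution proportional to $p(w)e^{\langle\theta,w\rangle}$, where $\theta\in\mathbb R^n$. Tilting preserves supports and independence, so it preserves $\mathcal P_{k,\varphi}$. Our guarantee needs little else.

**Theorem 4.1 (Filling holes).** *Let $X\subseteq\Delta_\varphi$ be compact, semialgebraic and closed under tilting. Suppose $X$ contains every distribution in $\Delta_\varphi$ supported on at most $2^d+1$ worlds. Then $X$ is $d$-connected. In particular, $\mathcal P_{k,\varphi}$ is $d$-connected whenever $k\ge2^d+1$.*

*Proof sketch.* If a support has affine dimension greater than $d$, tilting offers more than $d$ directions of movement. This is enough to push a $d$-sphere away from the distributions with that support. The remaining supports have at most $2^d$ worlds, and one further world lets us contract the sphere. ∎

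For example, three components always make the minima simply connected. Example 1.1 shows that two do not.

### 4.2 The minima in parameter space

Let $\Theta_{k,\varphi}$ be the set of parameters $(\alpha,\mu_1,\dots,\mu_k)$ with zero loss. These are the parameters with $\mu_i\in C_\varphi$ whenever $\alpha_i>0$.

**Proposition 4.2 (Parameters form a join).** *The set $\Theta_{k,\varphi}$ is homotopy equivalent to the join of $k$ copies of $C_\varphi$. It is therefore $(k-2)$-connected. For the XOR constraint, it is homotopy equivalent to $S^{k-1}$.*

*Proof sketch.* The join is obtained by forgetting the components of weight zero, and those components range over a contractible cube. ∎

### 4.3 A constraint with a low-dimensional hole

We start from the hexagon that van Krieken et al. use to exhibit a hole for independent models. Identify $\mathbb Z_6$ with the induced cycle

$$000,\ 100,\ 110,\ 111,\ 011,\ 001$$

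in $\{0,1\}^3$. Two copies give a discrete torus $T=\mathbb Z_6^2\subseteq\{0,1\}^6$. The subcubes inside $T$ are its points, its horizontal and vertical edges, and its unit squares.

**Definition 4.3 (Parts of the torus).** The *level* of $(i,j)\in T$ is $i+j \bmod 6$. Let $A$ consist of levels $1,2$, let $B$ consist of levels $4,5$, and let $V$ consist of levels $0,3$. For $r\in\{0,1,2\}$, let $V_r=\{(i,j)\in V:i\equiv r \pmod 3\}$.

In the following picture, a digit $r$ marks a point of $V_r$.

$$\begin{array}{c|cccccc}
j=5&B&1&A&A&1&B\\
4&B&B&2&A&A&2\\
3&0&B&B&0&A&A\\
2&A&1&B&B&1&A\\
1&A&A&2&B&B&2\\
0&0&A&A&0&B&B\\ \hline
i=&0&1&2&3&4&5
\end{array}$$

Take $v\in V$. Of the two squares $v+\{0,1\}^2$ and $v-\{0,1\}^2$, one has its other three points in $A$, and the other has them in $B$. We call these squares $Q_A(v)$ and $Q_B(v)$.

Next, we add variables that select one of $V_0,V_1,V_2$. We call a bit vector *even* or *odd* according to its number of ones.

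**Definition 4.4 (Torus constraints).** Let $\ell\ge8$ and $m=\ell+3$. Write $x\in\{0,1\}^m$ as $(u,z)\in\{0,1\}^\ell\times\{0,1\}^3$. For each even $u$, choose $\tau(u)\in\{0,1,2,3\}$, using the value $3$ at least $20$ times and the value $0$ at most once. The *colour* of $x$ is

$$\chi(u,z)=\begin{cases}2&\text{if $u$ is odd,}\\ (z_1+\dots+z_{\tau(u)})\bmod 2&\text{if $u$ is even.}\end{cases}$$

A *cell* is a subcube of $\{0,1\}^m$ obtained by fixing an odd $u$, or by fixing an even $u$ together with $z_1,\dots,z_{\tau(u)}$. The cells partition $\{0,1\}^m$, and each cell $K$ has a single colour $\chi(K)$. Let $c$ be the number of cells. The *torus constraint* has $n=\ell+9$ variables and possible worlds

$$\mathcal W_\varphi=\{(x,y):x\in\{0,1\}^m,\ y\in A\cup B\cup V_{\chi(x)}\}.$$

The function $\tau$ only serves to adjust $c$, and the reader may take $\tau\equiv3$ at first.

**Theorem 4.5 (A low-dimensional hole).** *For a torus constraint $\varphi$ and $k=4c+6$, the sphere $S^{\ell+18}$ is a homotopy retract of $\mathcal P_{k,\varphi}$.*

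*Proof sketch.* Any cover of $\mathcal W_\varphi$ needs $4c$ small subcubes for the worlds with $y\in V$. These can also cover one of $A$ and $B$. The six remaining subcubes must cover the other, using either its horizontal or its vertical edges. In logarithmic coordinates, the minima with full support are thus a union of four linear spaces.

These spaces share a subspace of dimension $m+13$. The way they overlap supplies two more dimensions, giving a proper retraction of the union onto a copy of $\mathbb R^{m+15}$. Every limit of this copy at infinity needs fewer than $k$ components. We can therefore close it up to a sphere through $\Gamma_{k,\varphi}$. ∎

For $\tau\equiv3$, we get $k=18\cdot2^\ell+6$ and a hole of dimension $n+9$. This constraint depends only on the parity of $u$ and nine other bits, so its semantic loss takes linear time per component to evaluate. Moreover, $\mathcal W_\varphi$ can be partitioned into $14\cdot2^m<7k$ edges, and every distribution on an edge is independent. Hence $7k$ components represent all of $\Delta_\varphi$: the hole occurs within a constant factor of full expressivity.

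### 4.4 Every number of components

Given constraints $\varphi$ and $\psi$, pad their possible worlds with zeros to a common length. Append $00$ to those of $\varphi$ and $11$ to those of $\psi$. The resulting worlds define the *disjoint union* $\varphi\sqcup\psi$.

**Lemma 4.6 (Adding a component).** *For $k\ge2$, the join $\mathcal P_{k,\varphi}*\mathcal P_{1,\psi}$ is a homotopy retract of $\mathcal P_{k+1,\varphi\sqcup\psi}$.*

**Theorem 4.7 (First hole).** *For every $k\ge2^{11}$,*

$$\lceil\log_2k\rceil\ \le\ h(k)\ \le\ \lfloor\log_2k\rfloor+18 .$$

*Moreover, a sphere of dimension at most $\lfloor\log_2k\rfloor+18$ is a homotopy retract of $\mathcal P_{k,\varphi}$ for a constraint on at most $\lfloor\log_2k\rfloor+12$ variables.*

*Proof sketch.* The lower bound is Theorem 4.1. For the upper bound, choose $\tau$ so that $k-3\le 4c+6\le k$, and add the missing components with Lemma 4.6. ∎

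**Corollary 4.8 (Arbitrary topology).** *For every $k>2^{11}$ there is an integer $s\le\log_2k+19$ with the following property. For every non-empty finite simplicial complex $Y$, the suspension $\Sigma^sY$ is a homotopy retract of $\mathcal P_{k,\varphi}$ for some $\varphi$.*

*Proof.* The complex $Y$ is homeomorphic to $C_\psi$ for some $\psi$ (Schnider and Weber, 2023, Lemma 2.1). Theorem 4.7 gives a sphere $S^d$ as a homotopy retract for $k-1$ components. Lemma 4.6 then gives $S^d*Y=\Sigma^{d+1}Y$ for $k$ components. ∎

## 5 Related work

Mixtures of independent distributions appear in semantic probabilistic layers (Ahmed et al., 2022) and, as ensembles, in BEARS (Marconato et al., 2024). The closest work to ours is the appendix on mixtures in van Krieken et al. (2024). It proves connectedness for $k\ge2$ and bounds the number of components needed to reach all possible worlds. That paper discusses homology only for independent models. Van Krieken et al. (2025) relate independence to reasoning shortcuts. Schnider and Weber (2023) study which spaces arise as $C_\varphi$, which is the case $k=1$.

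Analysing mixtures through covers by subcubes is an established method. Montúfar (2013) uses it to show that $2^{n-1}$ components are necessary and sufficient to represent all distributions on $n$ bits. Montúfar, Rauh and Ay (2011) study mixtures with disjoint supports, and Seigal and Montúfar (2018) examine intersections of such families on three bits. Comon et al. (2020) compute homotopy groups of sets of real and complex tensors of a fixed small rank. Our sets consist instead of tensors with bounded non-negative rank and prescribed zeros.

In topology, *formal* mixtures of $k$ points of a space form its barycenter space. Kallel and Karoui (2011) prove that if the space is $r$-connected with $r\ge1$, its barycenter space is $(2k+r-2)$-connected. Proposition 4.2 is a routine analogue of this linear growth. Theorem 4.7 shows that the growth becomes logarithmic once mixtures with the same distribution are identified. Collapsing the cone $\Gamma_{k,\varphi}$ is a device that Kallel and Karoui also use. Reading the topology of a union of linear spaces from their intersections goes back to Goresky and MacPherson (1988) and Ziegler and Živaljević (1993). Our Lemma B.4 is a small instance of that principle, proved directly.

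## 6 Conclusion

We determined, up to an additive constant, the lowest dimension in which the minima of a $k$-component mixture can have a hole. It grows linearly with $k$ for parameters and only logarithmically for distributions.

Our results concern exact minima and worst-case constraints, and make no claim about the behaviour of gradient descent. The exact value of $h(k)$ remains open, as does the smallest $k$ with $h(k)<k-1$.

## A The torus and the colouring

Let $G$ be the space of functions $g:T\to\mathbb R$ that are affine on $Q_A(v)$ and $Q_B(v)$ for all $v\in V$. A function is affine on a square exactly when its sums over the two diagonals agree. A *triple* is a set of three consecutive points of a cycle.

**Lemma A.1.**

1. *Each of $A$ and $B$ induces a $12$-cycle whose edges alternate between horizontal and vertical. No edge joins $A$ to $B$.*
2. *For $v\in V_r$, the only squares through $v$ inside $A\cup B\cup V_r$ are $Q_A(v)$ and $Q_B(v)$.*
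3. *Let $R\in\{A,B\}$. For each $r$, the four sets $Q_R(v)\setminus\{v\}$ with $v\in V_r$ partition $R$ into triples. The three values of $r$ give the three different partitions of $R$ into triples.*
4. *The space $G$ has dimension $14$.*

*Proof.* (1) An edge changes the level by one, so none joins $A$ to $B$, and each point has two neighbours in its own part. Starting at level $1$ or $4$ and alternating the steps $(1,0)$ and $(0,-1)$, we first return after twelve steps.

(2) The other two squares through $v$ each contain one of $v\pm(1,-1)$. These points lie in $V\setminus V_r$.

(3) The set $V_r$ is a coset of $\{0,3\}^2$. The offsets $\pm(1,0),\pm(0,1),\pm(1,1)$ represent, once each, the six classes modulo $3$ with non-zero coordinate sum. So the eight triples belonging to $V_r$ partition $A\cup B$. A triple determines its square, and hence $v$. The three partitions of $R$ are therefore different, and a $12$-cycle has only three such partitions.

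(4) Define $Dg(i,j)=g(i+1,j+1)-g(i+1,j)-g(i,j+1)+g(i,j)$. The kernel of $D$ consists of the functions $a(i)+b(j)$ and has dimension $11$. The image thus has dimension $25$, so it consists of all arrays with zero row and column sums. We have $g\in G$ exactly when $Dg$ is supported on $i+j\equiv2\pmod3$. These positions form three $2\times2$ blocks that share no row or column. Each block supports a one-dimensional space of arrays with zero row and column sums. Hence $\dim G=11+3$. ∎

By part 3, any three consecutive points $y,y',y''$ of $A$ or $B$ form a square with some $v\in V$. For $g\in G$ this gives

$$g(y)+g(y'')=g(y')+g(v).\tag{1}$$

**Lemma A.2.**

1. *For $s\ge3$, a non-zero affine function on $\mathbb R^s$ is non-zero on at least $2^{s-3}$ bit vectors of each parity.*
2. *An affine function on $\mathbb R^m$ that vanishes on a colour class of $\chi$ is zero.*
3. *A subcube on which $\chi$ is constant lies in one cell.*

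*Proof.* (1) This is clear for a constant function. Otherwise, choose three coordinates, including one on which the function depends. Each assignment to the other $s-3$ coordinates leaves a non-constant affine function on $\{0,1\}^3$. The four vectors of a given parity in $\{0,1\}^3$ are affinely independent, so it is non-zero on one of them.

(2) Let $a(u,z)$ vanish on colour $r$. If $r=2$, apply part 1 to $a(\cdot,z)$ for each $z$. If $r\in\{0,1\}$, then $a(u,(r,0,0))=0$ for all even $u$ with at most one exception. By part 1 this holds for all $u$, so $a$ does not depend on $u$. Now take $u$ with $\tau(u)=3$. There, $a$ vanishes on all $z$ of parity $r$, so $a=0$.

(3) Adjacent points in different cells have different colours. Indeed, if they differ in $u$, exactly one has colour $2$. Otherwise they differ in some $z_i$ with $u$ even and $i\le\tau(u)$. The claim follows because subcubes are connected. ∎

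## B Proofs of the main theorems

### B.1 Filling holes

**Lemma B.1.** *Let $X'\subseteq X$ be non-empty compact semialgebraic sets such that $X\setminus X'$ is homeomorphic to $\mathbb R^r\times Y$ for some space $Y$. If $i<r$, every map $f:S^i\to X$ is homotopic to a map into $X'$.*

*Proof.* By (T1), some open neighbourhood $N$ of $X'$ deformation retracts onto $X'$. It suffices to move $f$ into $N$. The compact set $X\setminus N$ lies in $\{\|\theta\|<M\}\times Y_0$ for some $M>0$ and some compact $Y_0\subseteq Y$.

On the open set $O=f^{-1}(X\setminus X')$, write $f=(\theta,\eta)$. The set

$$F=f^{-1}\big(\{\|\theta\|\le M+1\}\times Y_0\big)$$

is a compact subset of $O$. If it is empty, we are done. Otherwise, choose a continuous $b:S^i\to[0,1]$ that equals $1$ on $F$ and has compact support in $O$.

There is a smooth map $\tilde\theta:O\to\mathbb R^r\setminus\{0\}$ with $\|\tilde\theta-\theta\|<1$. To obtain it, approximate $\theta$ smoothly and translate by a small generic vector. This avoids $0$ because the image has measure zero when $i<r$. Put $\varepsilon=\min_F\|\tilde\theta\|>0$ and

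$$\theta'=(1+Mb/\varepsilon)\big((1-b)\theta+b\tilde\theta\big).$$

On $F$ we have $\|\theta'\|>M$. At points outside $F$ with $\eta\in Y_0$ we have $\|\theta\|>M+1$, so again $\|\theta'\|>M$. Thus $(\theta',\eta)$ takes values in $N$. The straight-line homotopy from $\theta$ to $\theta'$ is stationary outside the support of $b$. It therefore extends to a homotopy of $f$ that ends in $N$. ∎

**Proof of Theorem 4.1.** For a non-empty $S\subseteq\mathcal W_\varphi$, let $\dim S$ be its affine dimension, and let $X_S$ be the set of $p\in X$ with support exactly $S$. Taking logarithms embeds $X_S$ in the space of functions on $S$ modulo constants. Since $X$ is closed under tilting, the image is invariant under adding affine functions. These form a subspace of dimension $\dim S$. Choosing a linear complement gives $X_S\cong\mathbb R^{\dim S}\times Y_S$ for some $Y_S$.

Remove from $X$ the sets $X_S$ with $\dim S>d$, one at a time, in order of non-increasing $|S|$. Every proper superset of $S$ is removed before $S$. So at each stage, what remains is the intersection of $X$ with a union of closed faces of $\Delta_\varphi$. It is compact and semialgebraic, and contains the point masses. By repeated use of Lemma B.1, every map $S^i\to X$ with $i\le d$ is homotopic to one whose values have supports of dimension at most $d$.

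Such a support has at most $2^d$ worlds, because projection onto a suitable set of at most $d$ coordinates is injective on its affine hull. The straight-line homotopy to $\delta_{w_0}$ thus uses supports of size at most $2^d+1$, and stays in $X$.

Finally, point masses are independent, so $\mathcal P_{k,\varphi}$ contains every distribution in $\Delta_\varphi$ supported on at most $k$ worlds. ∎

### B.2 Parameter space

**Proof of Proposition 4.2.** The map $(\alpha,\mu_1,\dots,\mu_k)\mapsto(\alpha_i,\alpha_i\mu_i)_{i\le k}$ sends $\Theta_{k,\varphi}$ onto the standard realisation of the $k$-fold join of $C_\varphi$. Cover the join by the open sets $\{\alpha_i>0\}$, and consider their intersection over a non-empty index set $I$.

Shrinking the weights outside $I$ to zero and renormalising defines compatible deformation retractions of this intersection and of its preimage. On the retracts, the map is the projection that forgets the factor $([0,1]^n)^{k-|I|}$. This is a homotopy equivalence. By (T3) the whole map is a weak equivalence, and hence a homotopy equivalence, since both spaces are polyhedra.

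Connectivity follows from (T2). For XOR, the set $C_\varphi$ has two points, so the join is $S^{k-1}$. ∎

### B.3 The hole in the torus constraint

Fix a torus constraint, and write $\mathcal W=\mathcal W_\varphi$ and $k=4c+6$. A *pin* is a subcube $K\times\{v\}$, where $K$ is a cell and $v\in V_{\chi(K)}$. The $4c$ pins partition the possible worlds with $y\in V$.

Choose $R\in\{A,B\}$, let $\bar R$ be the other cycle, and choose an orientation $o\in\{\mathrm{hor},\mathrm{ver}\}$. By Lemma A.1, the following $k$ subcubes form a partition $\Pi(R,o)$ of $\mathcal W$:

- the six sets $\{0,1\}^m\times Y$, where $Y$ is an edge of $R$ with orientation $o$;
- the $4c$ sets $K\times Q_{\bar R}(v)$, one for each pin $K\times\{v\}$.

**Lemma B.2 (Four covers).** *These four partitions are the only ways to write $\mathcal W$ as a union of at most $k$ subcubes.*

*Proof.* Consider such a cover. Suppose a member $X\times Y$ contains a world $(x,v)$ with $v\in V$. Then $X\times\{v\}\subseteq\mathcal W$, so $\chi$ is constant on $X$, and $X$ lies in one cell by Lemma A.2(3). The set $Y$ lies in a unit square, so it contains only one point of $V_{\chi(x)}$. This member therefore meets exactly one pin, and we call it *pinned*. Every unpinned member has $Y\subseteq A\cup B$, and hence $|Y|\le2$.

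Each cell needs at least four pinned members. There are at most $4c+6$ members and $c>6$, so some cell has exactly four. Take $x$ in that cell. There are $28$ possible worlds $(x,y)$, and the pinned members cover at most $16$ of them. At least six members are thus unpinned. It follows that exactly six are unpinned, and that each pin meets exactly one member.

Now take any $x$. Its $28$ worlds are covered by four sets of size at most $4$ and six sets of size at most $2$. Equality must hold throughout, and these sets are disjoint. As this holds for every $x$, each unpinned member is $\{0,1\}^m$ times an edge. By Lemma A.1(2), the member meeting the pin $K\times\{v\}$ is $K\times Q_A(v)$ or $K\times Q_B(v)$.

Let $P$ be the set of twelve points of $A\cup B$ missed by the six edges. It does not depend on $x$, and all colours occur. So $P\cap A$ is a union of triples in each of the three partitions of $A$. Two different partitions of a cycle into triples never cut the same edge. Hence no edge of $A$ leaves $P\cap A$, and $P\cap A$ is empty or all of $A$. The same holds for $B$, so $P=A$ or $P=B$. The six edges form a perfect matching of the other cycle, and are therefore all horizontal or all vertical. ∎

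Let $H$ be the space of functions on $\mathcal W$ modulo constants, with any Euclidean norm. The softmax map $\operatorname{sm}(f)=e^f/\sum_we^{f(w)}$ is a homeomorphism from $H$ onto the distributions with support $\mathcal W$. Let $L_1,L_2,L_3,L_4\subseteq H$ be the subspaces of functions that are affine on every member of

$$\Pi(B,\mathrm{hor}),\qquad\Pi(B,\mathrm{ver}),\qquad\Pi(A,\mathrm{hor}),\qquad\Pi(A,\mathrm{ver}),$$

respectively, and put $L=L_1\cup L_2\cup L_3\cup L_4$. By Lemma B.2, a mixture in $\mathcal P_{k,\varphi}$ with full support has disjointly supported components that form one of these partitions. Therefore

$$U:=\{p\in\mathcal P_{k,\varphi}:\operatorname{supp}p=\mathcal W\}=\operatorname{sm}(L).\tag{2}$$

Let $Z\subseteq H$ consist of the functions $\langle\theta,x\rangle+g(y)$ with $\theta\in\mathbb R^m$ and $g\in G$. Such a function on $\mathcal W$ determines $\theta$ and $g$. Modulo constants, Lemma A.1(4) gives $\dim Z=m+13$.

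**Lemma B.3 (Small intersection).** $L_1\cap L_2\cap L_3=L_1\cap L_2\cap L_4=Z$.

*Proof.* Clearly $Z\subseteq L_i$ for all $i$. Conversely, let $f$ lie in $L_1\cap L_2$ and in one of $L_3,L_4$. Let $\Pi(A,o)$ be the partition belonging to the latter space.

For each $y\in A\cup B$, the function $f(\cdot,y)$ is affine in $x$. Since $f\in L_1\cap L_2$, its gradient is the same at both ends of every edge of $B$. After subtracting a function $\langle\theta,x\rangle$, we may assume that this gradient is zero on $B$.

Let $v\in V_r$. For $x$ of colour $r$, the function $f(x,\cdot)$ is affine on $Q_B(v)$. So $f(x,v)$ is determined by three values on $B$ and does not depend on $x$. Extend $f(\cdot,v)$ to all $x$ by this constant. Now $f$ is defined on $\{0,1\}^m\times T$ and is affine in $x$. Its gradient $s(y)$ vanishes on $B\cup V$.

On either square $Q_A(v)$ or $Q_B(v)$, the difference between the two diagonal sums of $f(x,\cdot)$ is affine in $x$. It vanishes on colour $r$, so it vanishes everywhere by Lemma A.2(2). Thus $f(x,\cdot)\in G$ for all $x$, and each coordinate of $s$ lies in $G$.

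Take any $y\in A$. Choose consecutive points $y,y',y''$ of $A$ such that the edge $y'y''$ has orientation $o$. Then $s(y')=s(y'')$, and Equation (1) gives $s(y)=s(v)=0$. So $f$ does not depend on $x$, and lies in $Z$. ∎

We now define three functions outside $Z$. With congruences taken modulo $3$, let

$$g_1(i,j)=\begin{cases}\mathbf 1[j\equiv0]&\text{on }A\cup V,\\ \mathbf 1[i\equiv0]&\text{on }B\cup V,\end{cases}\qquad g_2(i,j)=\mathbf 1[j\equiv0].$$

The two cases agree on $V$, where $i+j\equiv0$. On each square $Q_A(v)$ or $Q_B(v)$, both functions depend on only one of $i$ and $j$. So $g_1,g_2\in G$. Fix a member $C_0=K\times Q_A(v)$ of $\Pi(B,\mathrm{hor})$, and put

$$f_1=u_1\,g_1(y),\qquad f_2=u_1\,g_2(y),\qquad f_3=\mathbf 1_{C_0}.$$

These functions satisfy

$$f_1\in(L_2\cap L_3)\setminus L_1,\qquad f_2\in(L_1\cap L_3)\setminus L_2,\qquad f_3\in(L_1\cap L_2)\setminus(L_3+L_4).\tag{3}$$

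To check this, note that $u_1$ is constant on cells. So for $g\in G$, the function $u_1g(y)$ is affine on every pinned member. It is affine on $\{0,1\}^m\times Y$ exactly when $g$ is constant on the edge $Y$.

- The function $g_1$ is constant on the vertical edges of $B$ and the horizontal edges of $A$. It differs at $(3,1),(4,1)\in B$.
- The function $g_2$ is constant on all horizontal edges. It differs at $(4,0),(4,1)\in B$.
- The set $C_0$ belongs to both partitions $\Pi(B,o)$. Every function in $L_3+L_4$ is affine in $x$ for each $y\in A$. The indicator of $K$ is not affine, by Lemma A.2(1) and $|K|\le8$.

Let $\Lambda=\{t\in\mathbb R^3:\min_it_i=0\}$. This is the boundary of the positive octant, so $Z\times\Lambda\cong\mathbb R^{m+15}$. Define

$$\sigma:Z\times\Lambda\to L,\qquad\sigma(\zeta,t)=\zeta+t_1f_1+t_2f_2+t_3f_3 .$$

By (3), this point lies in $L_i$ whenever $t_i=0$.

**Lemma B.4 (Retraction).** *There is a proper continuous map $\rho:L\to Z\times\Lambda$ with $\rho\circ\sigma=\mathrm{id}$.*

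*Proof.* By (3), the functions $f_1,f_2,f_3$ are linearly independent modulo $Z$. Choose a linear projection $\pi:H\to Z$ that sends all three to zero. Define $\rho=(\pi,\rho_1,\rho_2,\rho_3)$ by

$$\rho_i(f)=\frac{\operatorname{dist}(f,L_i)}{\operatorname{dist}(f_i,L_i)}\quad(i=1,2),\qquad
\rho_3(f)=\min\left\{\frac{\operatorname{dist}(f,L_3)}{\operatorname{dist}(f_3,L_3)},\ \frac{\operatorname{dist}(f,L_4)}{\operatorname{dist}(f_3,L_3+L_4)}\right\}.$$

At each point of $L$ some $\rho_i$ vanishes, so $\rho$ takes values in $Z\times\Lambda$.

For $f=\sigma(\zeta,t)$, we have $\pi(f)=\zeta$, and (3) gives $\rho_1(f)=t_1$ and $\rho_2(f)=t_2$. The first term in $\rho_3(f)$ equals $t_3$. The second is at least $t_3$, because

$$\operatorname{dist}(f,L_4)\ge\operatorname{dist}(f,L_3+L_4)=t_3\operatorname{dist}(f_3,L_3+L_4).$$

Thus $\rho\circ\sigma=\mathrm{id}$.

If $\rho(f)=0$, then $f\in Z$ by Lemma B.3, so $f=\pi(f)=0$. The map $\rho$ is continuous and positively homogeneous on the closed cone $L$. Compactness of the unit sphere gives $\|\rho(f)\|\ge\varepsilon\|f\|$ for some $\varepsilon>0$. Hence $\rho$ is proper. ∎

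It remains to control $\operatorname{sm}\circ\,\sigma$ at infinity. Let $E=Z+\mathbb Rf_1+\mathbb Rf_2$.

**Lemma B.5 (Missing pins).** *If $f\in E$ is not constant, at least $20$ pins contain no maximiser of $f$.*

*Proof.* We can write $f(u,z,y)=\langle\beta,z\rangle+a_y(u)$, where each $a_y$ is affine and $y\mapsto a_y(u)$ lies in $G$ for every $u$. Let $M=\max_{\mathcal W}f$.

Suppose $\beta\ne0$, and fix $v\in V_0$. For each of the at least $20$ values of $u$ with $\tau(u)=3$, the four even vectors $z$ give one-point pins $\{(u,z,v)\}$. These four vectors are affinely independent, so $f$ is not constant on the four pins. One of them therefore has $f<M$.

Suppose $\beta=0$ and $a_v\not\equiv M$ for some $v\in V_r$. Consider the odd $u$ if $r=2$, and the even $u$ otherwise. By Lemma A.2(1), at least $2^{\ell-3}\ge32$ of them have $a_v(u)\ne M$. All but at most one of these have a cell $K$ of colour $r$. On the pin $K\times\{v\}$, the function $f$ equals $a_v(u)\neq M$.

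Finally, suppose $\beta=0$ and $a_v\equiv M$ for all $v\in V$. For fixed $u$, the function $g(y)=M-a_y(u)$ lies in $G$, vanishes on $V$, and is non-negative on $A\cup B$. Summing Equation (1) around $A$ gives $2\sum_Ag=\sum_Ag$. So $g=0$ on $A$, and likewise on $B$. Then $f$ is constant, which is excluded. ∎

**Lemma B.6 (Limits need fewer components).** *If $(\zeta^\nu,t^\nu)\to\infty$ in $Z\times\Lambda$ and $\operatorname{sm}(\sigma(\zeta^\nu,t^\nu))\to p$, then $p\in\mathcal P_{k-1,\varphi}$.*

*Proof.* Put $\xi^\nu=\zeta^\nu+t_1^\nu f_1+t_2^\nu f_2\in E$ and $q_\nu=\operatorname{sm}(\xi^\nu)$. The function $\xi^\nu$ is affine on $C_0$, so $q'_\nu=q_\nu(\cdot\mid C_0)$ is independent. With $\gamma_\nu=(e^{t_3^\nu}-1)\,q_\nu(C_0)\ge0$, we have

$$\operatorname{sm}(\sigma(\zeta^\nu,t^\nu))=\frac{q_\nu+\gamma_\nu q'_\nu}{1+\gamma_\nu}.$$

Pass to a subsequence on which $q_\nu\to q$ and $q'_\nu\to q'$. Then $q'$ is independent, and $p$ is a convex combination of $q$ and $q'$.

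If $\xi^\nu$ is bounded, then $t_3^\nu\to\infty$ and $q_\nu(C_0)$ is bounded away from zero. So $\gamma_\nu\to\infty$ and $p=q'$, as required.

Otherwise, pass to a subsequence with $\|\xi^\nu\|\to\infty$ and $\xi^\nu/\|\xi^\nu\|\to f$, where $f\in E$ is not constant. If $f(w)<f(w')$, then $\xi^\nu(w)-\xi^\nu(w')\to-\infty$, and so $q(w)=0$. By Lemma B.5, $q$ vanishes on at least $20$ pins.

Partition $\mathcal W$ into the $4c$ pins and the $24$ subcubes $\{0,1\}^m\times\{y\}$ with $y\in A\cup B$. Each $\xi^\nu$ is affine on every part. So the restriction of $q_\nu$ to each part is a non-negative multiple of an independent distribution, and the same holds for the limit $q$. Thus $q$ needs at most $(4c-20)+24=k-2$ components, and $p$ needs at most $k-1$. ∎

**Proof of Theorem 4.5.** Write $X=\mathcal P_{k,\varphi}$, $\Gamma=\Gamma_{k,\varphi}$ and $d=m+15=\ell+18$. The set $U$ in (2) is open in $X$. It is also disjoint from $\Gamma$. Indeed, a point of $U\cap\Gamma$ would give a cover of $\mathcal W$ by at most $k$ subcubes, one of which is $\{w_0\}$. None of the covers in Lemma B.2 has a one-point member.

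Identify $S^d$ with the one-point compactification of $Z\times\Lambda$. By Lemma B.6 and compactness of $X$, the map $\operatorname{sm}\circ\,\sigma$ extends continuously to $S^d\to X/\Gamma$, sending infinity to the collapsed point.

The quotient $X/(X\setminus U)$ is the one-point compactification of $U\cong L$. Since $\rho$ is proper, it extends to a map from this quotient to $S^d$. By Lemma B.4, the composition

$$S^d\longrightarrow X/\Gamma\longrightarrow X/(X\setminus U)\longrightarrow S^d$$

is the identity. Finally, $X\to X/\Gamma$ is a homotopy equivalence by (T1). ∎

### B.4 Every number of components

**Proof of Lemma 4.6.** Regard $\Delta_\varphi$ and $\Delta_\psi$ as complementary faces of $\Delta_{\varphi\sqcup\psi}$, so that joins are formed by convex combinations. Fix a point mass $\delta\in\Delta_\psi$, write $\Gamma=\Gamma_{k,\varphi}$, and put

$$X=\mathcal P_{k+1,\varphi\sqcup\psi},\qquad J=\mathcal P_{k,\varphi}*\mathcal P_{1,\psi},\qquad D=(\Delta_\varphi*\{\delta\})\cup(\Gamma*\Delta_\psi).$$

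No edge joins the two sides of the disjoint union, so each component of a mixture in $X$ is supported on one side. A mixture with exactly one component on the side of $\psi$ lies in $J$. A mixture with none, or with at least two, lies in $D$. Hence $J\subseteq X\subseteq J\cup D$.

We have $J\cap D=(\mathcal P_{k,\varphi}*\{\delta\})\cup(\Gamma*\mathcal P_{1,\psi})$. Both $D$ and $J\cap D$ are unions of two contractible polyhedra that meet in the contractible set $\Gamma*\{\delta\}$. So both are contractible. Since $J/(J\cap D)=(J\cup D)/D$, (T1) shows that the inclusion $J\to J\cup D$ is a homotopy equivalence. It factors through $X$, so $J$ is a homotopy retract of $X$. ∎

**Proof of Theorem 4.7.** For $d=\lceil\log_2k\rceil-1$ we have $k\ge2^d+1$. Theorem 4.1 then gives $h(k)\ge\lceil\log_2k\rceil$.

For the upper bound, put $\ell=\lfloor\log_2k\rfloor-3\ge8$ and $N=2^{\ell-1}\ge128$, so that $16N\le k<32N$. Write $k=4c+6+b$ with $0\le b\le3$. Then $4N-2\le c<8N$.

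The choice $\tau\equiv1$ would give $3N$ cells. Changing one value of $\tau$ to $3$, $2$ or $0$ changes this count by $6$, $2$ or $-1$, respectively. Write

$$c-3N=6n_3+2n_2-n_0,\qquad n_0\in\{0,1\},\quad n_2\in\{0,1,2\}.$$

Then $n_3\ge(N-6)/6>20$ and $n_3+n_2+n_0\le5N/6+3\le N$. There are $N$ even vectors $u$. We can therefore use each value $j\in\{0,2,3\}$ exactly $n_j$ times, and the value $1$ elsewhere. This gives a torus constraint with exactly $c$ cells.

By Theorem 4.5, $S^{\ell+18}$ is a homotopy retract of its minima for $k-b$ components. Apply Lemma 4.6 $b$ times with $\psi=\mathrm{XOR}$, for which $\mathcal P_{1,\psi}=S^0$. Each application adds one component, one dimension and two variables. For $k$ components, we obtain as a homotopy retract a sphere of dimension $\ell+18+b\le\lfloor\log_2k\rfloor+18$. The constraint has $\ell+9+2b\le\lfloor\log_2k\rfloor+12$ variables. ∎
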